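# Which Transport Map Does a Sobolev GAN Learn?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a GAN moves every generated sample, and so selects one transport from the initial distribution to the data. Mroueh, Sercu and Raj proposed a particle flow, Sobolev descent, as a proxy for this process and related it to dynamic optimal transport. We prove that the proxy is faithful and determine what it selects. Generator and critic are both infinite dimensional kernel models, trained by simultaneous gradient steps with one constant learning rate and a gradient penalty on generated samples. Take any two smooth positive densities on the torus. If the generator kernel has a small enough bandwidth $\varepsilon$ and the penalty is large enough, the last iterate converges exactly to the target, and the whole trajectory stays within $O(\varepsilon^2)$ of Sobolev descent. Up to that error, the learned map is a weighted Moser map that depends on neither the loss nor the kernels. For nearby densities it agrees with the Brenier map to second order, and in general not to third. In dimension at least two it can be arbitrarily far from optimal: *every* coupling of source and target is learned, to any accuracy, after an arbitrarily small perturbation of the two densities in total variation.

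## 1 Introduction

We study the map that GAN training selects. A generator trained from $G_0$ to $G_\infty$ carries the sample $G_0(z)$ to $G_\infty(z)$. If training succeeds, this is a transport from the initial law $q_0$ to the target $p$. There are infinitely many such transports, and the adversarial loss does not distinguish between them. The natural candidate is the optimal one, whose velocity minimizes the kinetic energy [3]:
$$W_2^2(q_0,p)=\inf\Big\{\int_0^1\!\!\int|V_\sigma|^2\,dm_\sigma\,d\sigma:\ \partial_\sigma m_\sigma+\operatorname{div}(m_\sigma V_\sigma)=0,\ m_0=q_0,\ m_1=p\Big\}.$$

Mroueh, Sercu and Raj [1] approached this question through Sobolev descent, in which free particles follow the gradient of an exactly solved Sobolev critic. They argued that gradient-regularized GANs should be understood as dynamic transport. Their link to Sobolev GAN [2] assumes that the tangent kernel of the generator is a Dirac mass, so that samples do not interact. They left a generator with a regular kernel to future work [1, §3.3].

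This leaves three questions. Does training converge when both players are models and both take gradient steps? Does it then follow Sobolev descent? Is the resulting transport optimal?

We answer them for kernel models on the torus (Section 2). In Section 3 we show that, with a narrow generator kernel and a strong penalty, training converges and follows Sobolev descent for all time. The source need not be close to the target. Nothing is assumed about the trajectory, and there is no noise, weight decay, averaging or inner loop. In Section 3.1 we show that the learned transport is nearly optimal for smoothly close densities and is otherwise arbitrary. Section 4 discusses earlier work, and Section 5 treats finitely many features and samples. All proofs are in the supplementary material.

## 2 Sobolev Critic and Kernel Sobolev GAN

**Notation.** The torus $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$ carries its uniform probability measure, and $\mathcal P$ is the set of smooth, strictly positive probability densities. We write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. A generator is a map $G=\mathrm{id}+g$ with $g:\mathbb T^d\to\mathbb R^d$, and its law is $q=G_\#dz$. Differences of such maps are differences of their displacements. If $\det\nabla G>0$, then $G$ is a covering of degree one, hence a diffeomorphism.

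**Sobolev Critic.** For $p,q\in\mathcal P$ let $A_q=-\operatorname{div}(q\nabla\,\cdot)$. The Sobolev critic $u_{p,q}$ is the mean-zero maximizer of $\mathbb E_pf-\mathbb E_qf-\frac12\mathbb E_q|\nabla f|^2$. It solves
$$A_qu_{p,q}=p-q.\tag{1}$$

**Definition 1 (Sobolev Descent and Sobolev Map).** Given $q_0,p\in\mathcal P$, let $\bar q_t=e^{-t}q_0+(1-e^{-t})p$ and $\bar u_t=u_{p,\bar q_t}$. Sobolev descent is the flow $\dot S_t=\nabla\bar u_t\circ S_t$ with $S_0=\mathrm{id}$. The *Sobolev map* is $S=S[q_0,p]=\lim_{t\to\infty}S_t$.

By (1), $S_t$ pushes $q_0$ to $\bar q_t$, as observed in [1]. In the variable $\sigma=1-e^{-t}$ we have $S_t=X_\sigma$, where
$$\partial_\sigma X_\sigma=\nabla w_\sigma\circ X_\sigma,\qquad A_{m_\sigma}w_\sigma=p-q_0,\qquad m_\sigma=(1-\sigma)q_0+\sigma p.\tag{2}$$
This flow is smooth on $[0,1]$, so $S=X_1$ is a smooth diffeomorphism that pushes $q_0$ to $p$. It is Moser's construction [4] with the velocity of least kinetic energy.

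**Kernels and Losses.** We make the following assumptions.

* **(A1)** The generator kernel $\Theta$ has Fourier multiplier $1/\ell(\varepsilon\xi)$, with bandwidth $0<\varepsilon\le1$. The function $\ell$ is smooth and even on $\mathbb R^d$, with $\ell(0)=1$, $\ell\asymp\langle\xi\rangle^{2r}$ and $|\nabla\ell|\le C\langle\xi\rangle^{2r-1}$, where $2r\in\mathbb N$.
* **(A2)** The critic kernel $K$ has an even multiplier $\asymp|\xi|^{-2s}$ for $\xi\ne0$, where $2\le s\le r$. The multiplier vanishes at $\xi=0$, so critics have mean zero.
* **(A3)** The losses $\varphi_1,\varphi_2,\varphi_3:\mathbb R\to\mathbb R$ are smooth and $\varphi_i'(0)=1$.

Matérn kernels, for which $\ell=\langle\xi\rangle^{2r}$, are the main example. Let $\mathcal G$ and $\mathcal H$ be the Hilbert spaces of $\Theta$ and $K$. The critic $f\in\mathcal H$ ascends
$$\mathbb E_p\varphi_1(f)-\mathbb E_q\varphi_2(f)-\tfrac\gamma2\,\mathbb E_q|\nabla f|^2,$$
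and the generator ascends $\mathbb E_q\varphi_3(f)$ in $G_0+\mathcal G$.

**Definition 2 (Kernel Sobolev GAN).** From a generator $G_0$ and the critic $f_0=0$, with $q_n=(G_n)_\#dz$, iterate
$$\begin{aligned}G_{n+1}&=G_n+\eta\,\Theta\big[(\varphi_3'(f_n)\nabla f_n)\circ G_n\big],\\ f_{n+1}&=f_n+\eta\,K\big[\varphi_1'(f_n)p-\varphi_2'(f_n)q_n-\gamma A_{q_n}f_n\big].\end{aligned}\tag{3}$$

**Remark 1.** (a) These are simultaneous gradient steps for models that are linear in their parameters, as in the neural tangent regime [8, 9]. (b) The choice $\varphi_i(x)=x$ is the Sobolev GAN of [1, §3.3], with its constraint written as a quadratic penalty. The choice $\varphi_1=\varphi_3=-2\log(1+e^{-x})$, $\varphi_2=2\log(1+e^x)$ is the non-saturating GAN with the $R_2$ penalty of [6].

## 3 Sobolev GAN Follows Sobolev Descent

**Theorem 1 (Global Convergence and the Learned Map).** *Assume (A1)–(A3). Let $p\in\mathcal P$, let $G_0$ be a smooth generator with $\det\nabla G_0>0$, and let $N\in\mathbb N$. There are $C,\varepsilon_0>0$, depending only on $d,p,G_0,\ell,N$, with the following property.*

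*For every $\varepsilon\le\varepsilon_0$ and every choice of $K$ and of the losses, there is $\gamma_0$ such that, if $\gamma\ge\gamma_0$ and $0<\eta\le1/(\gamma_0\gamma)$, then all $G_n$ in (3) are diffeomorphisms and, with $t_n=n\eta/\gamma$:*

*(i) $G_n$ converges to a diffeomorphism $G_\infty$ whose law is exactly $p$, and*
$$\|q_n-p\|_{C^N}+\|G_n-G_\infty\|_{C^N}+\|f_n\|_{C^N}\le C(1+t_n)^{-N}.$$

*(ii) For all $n\ge0$,*
$$\|G_n-S_{t_n}\circ G_0\|_{C^N}+\|q_n-\bar q_{t_n}\|_{C^N}\le C\varepsilon^2.$$
*In particular $\|G_\infty-S\circ G_0\|_{C^N}\le C\varepsilon^2$.*

**Remark 2.** (a) The hyperparameters stay fixed as $n\to\infty$, and (i) has no residual error. (b) Every $q_0\in\mathcal P$ is an admissible source: take $G_0=S[1,q_0]$. (c) The players may share one kernel, apart from its constant mode. Any fixed ratio of learning rates can be absorbed in $K$.

**Why the Estimate Holds for All Time.** Both kernels are compact operators, so the dynamics has no spectral gap. The equilibria form an infinite dimensional manifold, along which the generator could drift. The penalty also moves with the generator, which costs a derivative in (1).

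The proof works with the log density ratio seen from the latent space, $\psi=\log(q/p)\circ G$. Equation (1) turns the generator update into
$$\Theta^{-1}\dot\psi=-(1-e^{-\psi})+b\cdot\nabla\psi+\text{errors}.$$
The first term damps $\psi$. The second contains the lost derivative, but it is a transport term and can be integrated by parts. The ratio $\psi$ controls the divergence of the generator, and the curl is controlled because the force is a gradient. The resulting decay is fast enough to make the drift summable.

This behavior requires the penalty.

**Proposition 1 (No Fast Convergence Without the Penalty).** *Let $\gamma=0$, $\varphi_i(x)=x$ and $s>d/2+2$, with any $\varepsilon$ and $\eta$. If $\sum_n\|f_n\|_{C^2}<\infty$, then either (3) reaches an exact equilibrium in finitely many steps, or $\liminf_n\mathrm{MMD}_K(p,q_n)>0$.*

### 3.1 The Learned Map and Optimal Transport

Theorem 1 reduces the implicit bias of training to the study of $S$. Let $T^{\rm OT}[q,p]$ be the optimal map for the quadratic cost.

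**Theorem 2 (Optimality to Second Order Only).** *Let $q\in\mathcal P$, let $\rho$ be smooth with mean zero, and let $p_\kappa=q+\kappa\rho$. As $\kappa\to0$,*
$$\big\|S[q,p_\kappa]-T^{\rm OT}[q,p_\kappa]\big\|_{L^2(q)}=O(|\kappa|^3).$$
*For $d\ge2$, $q=1$ and $\rho=2\cos x_1\cos x_2$, the left side is at least $c|\kappa|^3$ for some $c>0$.*

For perturbations that are small only in total variation, no form of optimality survives.

**Theorem 3 (Every Coupling Is a Limit of Sobolev Maps).** *Let $d\ge2$, let $q,p\in\mathcal P$, and let $\pi$ be any coupling of $q$ and $p$. There are $q^{(j)},p^{(j)}\in\mathcal P$ with $q^{(j)}\to q$ and $p^{(j)}\to p$ in $L^1$ such that*
$$\big(\mathrm{id},S[q^{(j)},p^{(j)}]\big)_\#q^{(j)}\longrightarrow\pi\quad\text{weakly}.$$

**Corollary 1 (What Training Selects).** *Let $d\ge2$.*

*(a) Let $G_0=\mathrm{id}$ and $p=1+2\kappa\cos x_1\cos x_2$, with $\kappa\ne0$ small. For all small $\varepsilon$, the limit $G_\infty$ of Theorem 1 is neither the optimal map nor a generator with law $p$ that minimizes $\|G-G_0\|_{\mathcal G}$.*

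*(b) Given $q,p,\pi$ as in Theorem 3, there are a source and a target arbitrarily close to $q$ and $p$ in total variation, and hyperparameters, for which (3) converges and the law of $(G_0(z),G_\infty(z))$ is arbitrarily close to $\pi$.*

Part (a) contrasts with kernel regression, where gradient descent finds the solution nearest to its initialization. In part (b), source and target can both be almost uniform while training carries almost every sample to the opposite side of the torus.

## 4 Relation to Previous Work

Convergence in MMD of regularized Sobolev descent is stated in [1] under a nondegeneracy assumption on all intermediate measures. Tian, Sriperumbudur, Gretton and Chen [13] prove exponential decay up to a residual, which they quantify under a source condition along the trajectory. Chizat, Colombo, Colombo and Fernández-Real [14] treat MMD flows on the torus, globally for the Coulomb kernel and locally for smoother Riesz kernels. These results concern free particles and an exact critic.

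With both players trained, Nagarajan and Kolter [5] and Mescheder, Geiger and Nowozin [6] prove local convergence for finitely many parameters. The global results of [10, 11] use linear or quadratic critics, which see only low moments. No et al. [12] exclude spurious stationary points for wide generators. Mroueh and Nguyen [7] give a conditional global result for an exact critic penalized in parameter space. Franceschi et al. [9] derive the tangent kernel dynamics and leave the convergence of the generator open. None of these works identifies the limiting map of a nonparametric generator.

Our proofs borrow several techniques. Obtaining polynomial decay from a high-order energy bound by interpolation is the approach of [14]. Letting the highest norm grow while low norms decay is the two-tier method of Guo and Tice [15]. Lagrangian divergence–curl estimates are standard for the Euler equations [16]. Lavenant and Santambrogio [17] used a commutator of Hessians to show that the Fokker–Planck flow map is not optimal, and the lower bound in Theorem 2 rests on the same obstruction. Theorem 3 uses a tower construction in the spirit of Rokhlin's lemma and an approximation theorem of Brenier and Gangbo [18].

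## 5 Algorithm

**Finitely Many Features and Samples.** Truncate both kernels to frequencies $|\xi|\le F$. Replace the expectations by averages over $B$ independent samples from $p$ and $B$ independent latent points, either fresh at each step or reused. Then (3) becomes an ordinary gradient iteration on Fourier coefficients. Call its generators $\hat G_n$.

**Corollary 2 (Empirical Kernel Sobolev GAN).** *In the setting of Theorem 1, let $s>d/2+1$ and fix $\varepsilon,\gamma,\eta$. For every $\delta>0$ there is $n$ such that $\|\hat G_n-G_\infty\|_\infty\le\delta$ with probability tending to one as $F,B\to\infty$. On this event the generated law is within $\delta$ of $p$ in $W_2$.*

## 6 Conclusion

Sobolev descent describes the whole training run of a gradient-penalized kernel GAN, including its limit. The transport view of [1] is therefore correct in this regime. The path, however, is the mixture, and the learned map is in general not optimal.

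The results have limits. They require smooth positive densities, an invertible initial generator and a narrow generator kernel. The thresholds depend on the data and the dimension, and Corollary 2 gives no sample rate. Wide generator kernels, singular targets and feature learning are not covered.

---

# Supplementary Material

## A Background on Sobolev Estimates

Let $\Lambda=(1-\Delta)^{1/2}$. Write $\langle\cdot,\cdot\rangle_j$ and $\|f\|_j=\|\Lambda^jf\|_{L^2}$ for the inner product and norm of $H^j$, and put $[g]_j=1+\|g\|_j$. Let $m_0=\lfloor d/2\rfloor+1$, so that $\|f\|_\infty\le\|\hat f\|_{\ell^1}\le C\|f\|_{m_0}$.

Let $L=\Theta^{-1}$, with symbol $\ell_\varepsilon(\xi)=\ell(\varepsilon\xi)$, and let $J=L^{1/2}$. Since $\varepsilon\langle\xi\rangle\le\langle\varepsilon\xi\rangle\le\langle\xi\rangle$, (A1) gives, uniformly in $\varepsilon$,
$$\begin{gathered}|\nabla\ell_\varepsilon|\le C\min(\varepsilon,\langle\xi\rangle^{-1})\,\ell_\varepsilon,\qquad\|Jf\|_j\asymp\|f\|_j+\varepsilon^r\|f\|_{j+r},\\ \varepsilon\|f\|_{j+1}\le C\|Jf\|_j,\qquad\|(\Theta-1)f\|_j\le C\varepsilon^2\|f\|_{j+2}.\end{gathered}\tag{4}$$

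We use the Moser estimates [19], valid for real $j\ge0$:
$$\|f_1f_2\|_j\le C\big(\|f_1\|_\infty\|f_2\|_j+\|f_1\|_j\|f_2\|_\infty\big),\qquad\|\Phi(\cdot,f)\|_j\le C[f]_j.\tag{5}$$
Here $\Phi$ is smooth and $f$ takes values in a fixed compact subset of its domain. If $\Phi$ depends only on $f$ and $\Phi(0)=0$, then $[f]_j$ can be replaced by $\|f\|_j$.

**Lemma 1 (Commutators).** *The following hold uniformly in $\varepsilon$.*

*(a) If $|\nabla w|\le C\mu$ on $\mathbb R^d$, where $\mu=\langle\varepsilon\xi\rangle^i\langle\xi\rangle^j$ and $i,j\ge0$, then*
$$\|[w(D),a]f\|_0\le C\big(\|a\|_{m_0+1}\|\mu(D)f\|_0+\|\mu(D)a\|_1\|f\|_{m_0}\big).$$

*(b) For $k\ge0$,*
$$|\langle\psi,[L,a]f\rangle_k|\le C\varepsilon\|a\|_{m_0+1}\|Lf\|_k\|\psi\|_k+C\|Ja\|_k\|Lf\|_{m_0}\|J\psi\|_k.$$

*(c) $\|[L,a]f\|_0\le C\varepsilon\|a\|_{m_0+2r+1}\|Lf\|_0$.*

*Proof.* The Fourier coefficient of $[w(D),a]f$ at $\xi$ is $\sum_{\zeta+\omega=\xi}(w(\xi)-w(\omega))\hat a(\zeta)\hat f(\omega)$. Each claim follows from Young's inequality $\ell^1*\ell^2\subset\ell^2$ and a bound on the difference of symbols.

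For (a), use $|w(\xi)-w(\omega)|\le C|\zeta|(\mu(\omega)+\mu(\zeta))$. For (c), use $|\ell_\varepsilon(\xi)-\ell_\varepsilon(\omega)|\le C\varepsilon\langle\zeta\rangle^{2r+1}\ell_\varepsilon(\omega)$. For (b), use
$$\langle\xi\rangle^k|\ell_\varepsilon(\xi)-\ell_\varepsilon(\omega)|\le C\begin{cases}\varepsilon|\zeta|\,\langle\omega\rangle^k\ell_\varepsilon(\omega),&|\zeta|\le|\omega|,\\ \ell_\varepsilon(\xi)^{1/2}\,\langle\zeta\rangle^k\ell_\varepsilon(\zeta)^{1/2}\,\ell_\varepsilon(\omega),&|\zeta|>|\omega|.\end{cases}\qquad\square$$

Fix $m=N+m_0+2r+3$. Call a smooth generator *$M$-regular* if $\|g\|_m\le M$ and $\det\nabla G\ge1/M$.

**Lemma 2 (Regular Generators).** *Let $G$ be $M$-regular with law $q$, and let $j$ be an integer. With constants depending on $M$ and $j$:*

*(a) For $j\ge0$, $\|f\circ G^{\pm1}\|_j\le C(\|f\|_j+[g]_j\|f\|_{m_0+1})$ and $\|q\|_j\le C[g]_{j+1}$.*

*(b) For $j\ge1$, if $A_qw=F$ and $w$ has mean zero, then $\|w\|_{j+1}\le C(\|F\|_{j-1}+\|q\|_j\|F\|_{m_0})$.*

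*For $j\le2r+1$, the terms containing $\|f\|_{m_0+1}$ and $\|F\|_{m_0}$ can be dropped.*

*Proof.* (a) For $j\le1$, change variables. For $j\ge2$, a derivative of order $j$ of $f\circ G$ is a sum of products. In each, one factor is a derivative of $\nabla f$ composed with $G$, the others are derivatives of $\nabla G$, and the orders add up to $j-1$. The Hölder and Gagliardo–Nirenberg inequalities bound each product in $L^2$ by
$$C\big(\|\nabla f\|_{j-1}+\|\nabla G\|_{j-1}\|\nabla f\|_\infty\big).$$
Derivatives of $f\circ G^{-1}$, composed with $G$, have the same structure with $(\nabla G)^{-1}$ in place of $\nabla G$, and (5) applies to that matrix. Finally, $q=(1/\det\nabla G)\circ G^{-1}$.

(b) Pair the equation with $w$ in $H^j$. Lemma 1(a) gives
$$\|w\|_{j+1}\le C\big(\|F\|_{j-1}+\|w\|_j+\|q\|_j\|w\|_{m_0+1}\big).$$
Interpolation and $\|w\|_1\le C\|F\|_0$ remove the term $\|w\|_j$. For $j=m_0+1$ they remove the last term as well, so $\|w\|_{m_0+2}\le C\|F\|_{m_0}$. Inserting this bound proves (b).

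The last claim is the chain rule and standard elliptic regularity, since $g$ is bounded in $C^{2r+3}$. $\square$

## B Proof of Theorem 1

### B.1 Setup

Put $h=\eta/\gamma$, $\tau=\gamma^{-2}$ and $y_n=\gamma f_n$. Assume $\gamma\ge1$ and $h/\tau=\eta\gamma\le1$. Interpolate $(G_n,y_n)$ linearly between the times $nh$. For a function of time, write $\underline F(t)=F(h\lfloor t/h\rfloor)$. Then (3) is exactly
$$L\dot G=\underline V,\qquad\tau\dot y=K\underline W,$$
where
$$V=(\varphi_3'(y/\gamma)\nabla y)\circ G,\qquad W=\varphi_1'(y/\gamma)p-\varphi_2'(y/\gamma)q-A_qy.$$
With $q$ the law of $G_t$, define
$$u=u_{p,q},\quad v=\nabla u\circ G,\quad e=y-u,\quad R=L\dot G-v,\quad\psi=\log(q/p)\circ G.$$
Thus $e$ is the error of the critic and $R$ is the error in the force on the generator.

Fix a multiple $P$ of 4 such that $P\ge4N+16$ and $k:=Pr\ge2m+4$. On a finite interval $[0,T]$ set
$$|||f|||_j^2=\int_0^T\big(\|f\|_{k+j}^2+\langle t\rangle^P\|f\|_j^2\big)\,dt.$$
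From $\|f\|_{m+2}^2\le\|f\|_0\|f\|_k$ and Cauchy–Schwarz,
$$\int_0^T\langle t\rangle^{P/2}\|f\|_{m+2}^2\,dt\le|||f|||_0^2,\qquad\int_0^T\langle t\rangle^3\|f\|_{m+2}\,dt\le C|||f|||_0.\tag{6}$$
Since $k=Pr$, interpolation and Young's inequality give, for any $\theta>0$,
$$\langle t\rangle^{P-1}\|f\|_r^2\le\theta\langle t\rangle^P\|f\|_0^2+C_\theta\|f\|_k^2.\tag{7}$$

Let $\bar G_t=S_t\circ G_0$. By (2), we can fix $M$ so that every $\bar G_t$ is $M/2$-regular and $\int_0^\infty\langle t\rangle\|p-\bar q_t\|_{m_0+1}dt\le M/2$. We assume the following bounds on $[0,T]$ and then improve them strictly.

* **(B1)** $G_t$ is $M$-regular, and $\int_0^T\langle t\rangle\|p-q\|_{m_0+1}dt\le M$.
* **(B2)** $|||R|||_1\le\varepsilon^2$, and $\|e\|_{k+3}\le\sqrt\gamma$.

Constants $C$ depend only on $d,p,G_0,\ell,N$. Constants $C_*$ may also depend on $\varepsilon$, $K$ and the losses. Neither kind depends on $\gamma$, $\eta$ or $T$.

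### B.2 The Generator

Put $\Gamma=1+\|Jg\|_{k+1}$.

**Lemma 3 (Decay of the Density Ratio).** *Assume (B1) and (B2), and let $\varepsilon$ be small. Then on $[0,T]$,*
$$\Gamma\le C\langle t\rangle,\qquad\|\psi\|_k^2+\langle t\rangle^P\|\psi\|_0^2\le C,\qquad|||\psi|||_0\le C.$$

*Proof.* Let $a=(\nabla G)^{-1}$ and $E=\|J\psi\|_k^2$. Let
$$\nu_0=\|p-q\|_{m_0+1},\qquad\nu=\nu_0+\|R\|_{m_0+1}.$$
Then $\nu_0\asymp\|\psi\|_{m_0+1}\le C$. By (B1), (B2) and (6), $\int_0^T\langle t\rangle\nu\,dt\le C$.

The functions $a$, $(\nabla\log p)\circ G$ and
$$\psi=-\log\det\nabla G-\log p\circ G\tag{8}$$
are smooth functions of $(z,g,\nabla g)$. By (4) and (5), their $\|J\cdot\|_k$ norms are at most $C\Gamma$.

Since $p-q=p\cdot(1-e^\psi)\circ G^{-1}$, Lemma 2 gives
$$\|v\|_j\le C\big(\|\psi\|_{j-1}+[g]_{j+1}\nu_0\big)\quad(j\ge1),\qquad\|v\|_1\le C\|\psi\|_0.\tag{9}$$
In particular $\|v\|_{m_0+1}\le C\nu_0$. Since $\varepsilon[g]_{k+2}\le C\Gamma$ by (4), we also have
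$$\|v\|_k\le C(\|\psi\|_k+\Gamma\nu_0),\qquad\varepsilon\|v\|_{k+1}\le C(\varepsilon\|\psi\|_k+\Gamma\nu_0).\tag{10}$$

**Step 1: the equation for $\psi$.** For a vector field $H$, let $\operatorname{div}_GH$ and $\operatorname{curl}_GH$ be the trace and the antisymmetric part of $(\nabla H)a$. Put
$$\mathcal BH=\operatorname{div}_GH+((\nabla\log p)\circ G)\cdot H.$$
By (8), $\dot\psi=-\mathcal B\dot G$. Equation (1) reads $\Delta u+\nabla\log q\cdot\nabla u=1-p/q$. Hence $\mathcal Bv=1-e^{-\psi}-b\cdot\nabla\psi$ with $b=av$. Using $L\dot G=v+R$, we obtain
$$L\dot\psi=-(1-e^{-\psi})+b\cdot\nabla\psi-\mathcal BR-[L,\mathcal B]\dot G.\tag{11}$$
Pair (11) with $\psi$ in $H^k$. The four terms are estimated as follows.

* By (5), $\|1-e^{-\psi}-\psi\|_k\le C\nu\|\psi\|_k$.
* We have $\|b\|_{m_0+1}\le C\nu$ and $\|b\|_k\le C\Gamma$. Integration by parts, and Lemma 1(a) for $[\Lambda^k,b]$, give $|\langle\psi,b\cdot\nabla\psi\rangle_k|\le C\nu\Gamma\|\psi\|_k$.
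* By (5), $\|\mathcal BR\|_k\le C(\|R\|_{k+1}+\nu\Gamma)$.
* Lemma 1(b), applied to the coefficients of $\mathcal B$, bounds the last pairing by $C\varepsilon\|v+R\|_{k+1}\|\psi\|_k+C\nu\Gamma\sqrt E$.

Insert (10), and take $\varepsilon$ small enough to absorb $C\varepsilon\|\psi\|_k^2$. This gives
$$\dot E+\|\psi\|_k^2\le C\|R\|_{k+1}^2+C\nu\Gamma\sqrt E.\tag{12}$$

**Step 2: divergence and curl.** Let $H_i=J\Lambda^{k-1}\partial_ig$ and $\Omega=\sum_i\|\operatorname{curl}_GH_i\|_0$. By (8),
$$\operatorname{div}_G\partial_ig=-\partial_i\psi-\partial_i(\log p\circ G).$$
Apply $J\Lambda^{k-1}$, and commute it with $a$ by Lemma 1(a) with $\mu=\langle\varepsilon\xi\rangle^r\langle\xi\rangle^{k-2}$. We get
$$\|\operatorname{div}_GH_i\|_0\le\sqrt E+C(1+\|Jg\|_k).$$
Changing variables and using Plancherel's identity shows that
$$\|\nabla H\|_0\le C\big(\|\operatorname{div}_GH\|_0+\|\operatorname{curl}_GH\|_0\big).$$
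Therefore $\Gamma\le C(1+\sqrt E+\Omega+\|Jg\|_k)$. Since $\|Jg\|_0\le C$, interpolation removes the last term:
$$\Gamma\le C(1+\sqrt E+\Omega).\tag{13}$$

Next, $\dot H_i=J^{-1}\Lambda^{k-1}\partial_i(v+R)$. The matrix $(\nabla v)a=\nabla^2u\circ G$ is symmetric, so $\operatorname{curl}_Gv=0$. The contribution of $v$ to $\operatorname{curl}_G\dot H_i$ is thus a commutator. Lemma 1(a) with $\mu=\langle\xi\rangle^{k-1}$ bounds it by $C(\|v\|_k+\Gamma\nu)$. Also $\|\dot a\|_\infty\le C\nu$. Hence
$$\dot\Omega\le C\big(\sqrt E+\|R\|_{k+1}+\nu\Gamma\big).\tag{14}$$

**Step 3: the high norms.** Let $Y(t)=1+\sup_{[0,t]}\sqrt E$. The initial values of $E$ and $\Omega$ are at most $C$. By (13) and (14),
$$\Gamma(t)\le C\langle t\rangle Y(t)+C\int_0^t\nu\Gamma,$$
so Grönwall's lemma gives $\Gamma\le C\langle t\rangle Y$. Inserting this in (12),
$$Y(t)^2+\int_0^t\|\psi\|_k^2\le C+C\int_0^t\langle t'\rangle\,\nu\,Y^2\,dt'.$$
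A second use of Grönwall's lemma gives $Y\le C$, $\int_0^T\|\psi\|_k^2\le C$ and $\Gamma\le C\langle t\rangle$.

**Step 4: decay.** Let $E_0=\|J\psi\|_0^2\le C\|\psi\|_r^2$, and pair (11) with $\psi$ in $L^2$. By Lemma 1(c) and (9), the commutator contributes at most $C\varepsilon\|\psi\|_0(\|\psi\|_0+\|R\|_1)$. For small $\varepsilon$ we obtain
$$\dot E_0+\|\psi\|_0^2\le C\nu E_0+C\|R\|_1^2.$$
Multiply by $\langle t\rangle^P$ and use (7):
$$\tfrac d{dt}\big(\langle t\rangle^PE_0\big)+\tfrac12\langle t\rangle^P\|\psi\|_0^2\le C\nu\langle t\rangle^PE_0+C\langle t\rangle^P\|R\|_1^2+C\|\psi\|_k^2.$$
Grönwall's lemma and Step 3 finish the proof. $\square$

### B.3 Comparison with Sobolev Descent

**Lemma 4 (Tracking).** *Under the assumptions of Lemma 3,*
$$\sup_{[0,T]}\big(\|G-\bar G\|_m+\|q-\bar q\|_m\big)+\int_0^T\langle t\rangle\|q-\bar q\|_m\,dt\le C\varepsilon^2.$$

*Proof.* Write $\dot G=v+Z$ with $Z=(\Theta-1)v+\Theta R$. By (9) and Lemma 3, $\|v\|_{m+3}\le C\langle t\rangle\|\psi\|_{m+2}$. Hence (4), (6) and (B2) give
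$$\int_0^T\langle t\rangle^2\|Z\|_{m+1}\,dt\le C\varepsilon^2.$$
The continuity equation $\dot q=-\operatorname{div}(q\,\dot G\circ G^{-1})$ and (1) yield
$$\partial_t(q-\bar q)=-(q-\bar q)-\operatorname{div}(q\,Z\circ G^{-1}).$$
By (5) and Lemma 2, the last term has $H^m$ norm at most $C\langle t\rangle\|Z\|_{m+1}$. Duhamel's formula gives both bounds on $q-\bar q$. In particular $\|q\|_m\le C$.

Next,
$$A_q(u-\bar u)=\bar q-q+\operatorname{div}((q-\bar q)\nabla\bar u).$$
By Lemma 2, $\|\nabla(u-\bar u)\circ G\|_m\le C\|q-\bar q\|_m$. The function $e^t\bar u_t=w_\sigma$ is bounded in every $C^j$. The mean value formula and (5) therefore give
$$\|\nabla\bar u\circ G-\nabla\bar u\circ\bar G\|_m\le Ce^{-t}\|G-\bar G\|_m.$$
Altogether,
$$\tfrac d{dt}\|G-\bar G\|_m\le Ce^{-t}\|G-\bar G\|_m+C\|q-\bar q\|_m+\|Z\|_m,$$
and Grönwall's lemma concludes. $\square$

### B.4 The Critic

**Lemma 5 (The Critic Keeps Up).** *Under the assumptions of Lemma 3, if $1/\gamma$ and $\eta\gamma$ are at most $1/C_*$, then*
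$$|||R|||_1\le C_*\gamma^{-1/2},\qquad\|e\|_{k+3}^2+\langle t\rangle^P\|e\|_0^2\le C_*.$$

*Proof.* **Step 1: the exact critic moves at bounded speed.** By (9), (10), (6) and Lemma 3, $|||v|||_1\le C_*$. Hence $|||\dot G|||_{2r+1}\le C_*$, and integration in time gives $[g]_{k+2r+1}\le C_*\langle t\rangle$.

Call a function $c$ a *coefficient of order $j$ and size $Z$* if $\|c\|_{k+j}\le Z\langle t\rangle$ and $\|c\|_{C^j}\le Z$ on $[0,T]$. By (5) and (6), such a function satisfies
$$|||cf|||_j\le CZ\,|||f|||_j.$$
Products of coefficients are coefficients. So are their compositions with $G$, for $1\le j\le2r$. By Lemma 2 and (6):

* $q$ and $\nabla u$ are coefficients of order $2r$ and size $C_*$;
* $|||f\circ G^{\pm1}|||_j\le C_*|||f|||_j$ for $0\le j\le2r+1$;
* $|||A_q^{-1}F|||_{j+1}\le C_*|||F|||_{j-1}$ for $1\le j\le2r$.

It follows that $|||p-q|||_0+|||u|||_2\le C_*$. The continuity equation gives $|||\dot q|||_{2r-1}\le C_*$. Differentiating (1) gives $A_q\dot u=-\dot q+\operatorname{div}(\dot q\nabla u)$, so $|||\dot u|||_{2r}\le C_*$. Since $s\le r$,
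$$|||K^{-1}\dot u|||_0\le C_*.\tag{15}$$

**Step 2: the loss and the step size.** By (B2), $y=u+e$ is a coefficient of order 3 and size $C_*\sqrt\gamma$. By (5), $\varphi_i'(y/\gamma)-1$ and $\varphi_i''(y/\gamma)$ are coefficients of order 3, of sizes $C_*\gamma^{-1/2}$ and $C_*$ respectively.

Write $W=-A_qe+W_1$, where
$$W_1=(\varphi_1'(y/\gamma)-1)p-(\varphi_2'(y/\gamma)-1)q.$$
By (5), $|||\varphi_i'(y/\gamma)-1|||_0\le C_*\gamma^{-1}|||y|||_0$. Hence
$$|||W_1|||_0\le C_*\gamma^{-1}(1+|||e|||_2),\qquad|||W|||_0\le C_*(\gamma^{-1}+|||e|||_2).\tag{16}$$
With all $\varphi_i'$ and $\varphi_i''$ evaluated at $y/\gamma$,
$$\begin{aligned}\dot W&=\gamma^{-1}(\varphi_1''p-\varphi_2''q)\dot y-\varphi_2'\dot q+\operatorname{div}(\dot q\nabla y+q\nabla\dot y),\\ \dot V&=\nabla(\varphi_3'\dot y)\circ G+\big(\nabla(\varphi_3'\nabla y)\circ G\big)\dot G.\end{aligned}$$
Cauchy–Schwarz on each time step gives $|||F-\underline F|||_j\le Ch\,|||\dot F|||_j$. Therefore
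$$\mathcal D:=|||W-\underline W|||_0+|||V-\underline V|||_1\le C_*h\big(|||\dot y|||_2+\sqrt\gamma\big).$$
The critic update gives $\tau|||\dot y|||_2\le C_*(|||W|||_0+\mathcal D)$. Since $h/\tau=\eta\gamma$ is small and $h\le\gamma^{-2}$, we can absorb $\mathcal D$ and use (16):
$$\mathcal D\le C_*\big(\eta\gamma\,|||e|||_2+\gamma^{-1}\big).\tag{17}$$

**Step 3: energy of the critic error.** Let $\Pi$ be the projection onto mean-zero functions. Then
$$\tau K^{-1}\dot e+A_qe=F:=\Pi(\underline W-W+W_1)-\tau K^{-1}\dot u.$$
By (15)–(17),
$$|||F|||_0\le C_*\gamma^{-1}+C_*(\eta\gamma+\gamma^{-1})|||e|||_2.\tag{18}$$
Let $\mathcal E_j=\langle e,K^{-1}e\rangle_j$, which is comparable to $\|e\|_{j+s}^2$. Pairing the equation with $e$ in $H^0$, $H^1$ and $H^{k+1}$ gives, for some $c>0$,
$$\begin{aligned}\tau\dot{\mathcal E}_0+c\|e\|_1^2&\le C\|F\|_0^2,\\ \tau\dot{\mathcal E}_1+c\|e\|_2^2&\le C\big(\|F\|_0^2+\|e\|_1^2\big),\\ \tau\dot{\mathcal E}_{k+1}+c\|e\|_{k+2}^2&\le C_*\big(\|F\|_k^2+\langle t\rangle^4\|e\|_0^2\big).\end{aligned}$$
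In the last line, Lemma 1(a) first produces the terms $\|e\|_{k+1}^2$ and $\|q\|_{k+1}^2\|e\|_{m_0+1}^2\le C_*\langle t\rangle^2\|e\|_0\|e\|_k$. Interpolation and Young's inequality reduce both to the stated form.

Let $\mathcal E=\mathcal E_{k+1}+\langle t\rangle^P(\mathcal E_1+C_*'\mathcal E_0)$. Choose $C_*'$ so large that the first inequality absorbs the lower-order terms of the other two. Differentiating the weight adds at most $C_*\tau\langle t\rangle^{P-1}\|e\|_{1+r}^2$, which (7) absorbs when $\tau$ is small. Since $e_0=-u_{p,q_0}$, we have $\mathcal E(0)\le C_*$. Thus
$$\tau\sup_{[0,T]}\mathcal E+|||e|||_2^2\le C_*\big(\tau+|||F|||_0^2\big).$$
With (18) and $\tau=\gamma^{-2}$, this gives $|||e|||_2\le C_*/\gamma$ and $\mathcal E\le C_*$. Since $s\ge2$, the stated bound on $e$ follows.

Finally,
$$R=(\underline V-V)+\big(\nabla e+(\varphi_3'(y/\gamma)-1)\nabla y\big)\circ G.$$
By (17) and $|||y|||_2\le C_*$, we obtain $|||R|||_1\le C_*\gamma^{-1/2}$. $\square$

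### B.5 Conclusion of the Proof

Choose $\varepsilon_0$ so that Lemma 3 applies and Lemma 4 makes every inequality in (B1) strict. Given $\varepsilon\le\varepsilon_0$, choose $\gamma_0$ so that Lemma 5 applies and makes (B2) strict, and so that $\|u_{p,q_0}\|_{k+3}<\sqrt{\gamma_0}$.

Then (B1) and (B2) hold strictly for $T=0$. As long as they hold, the current generator is a smooth diffeomorphism, so the next iterate is defined and smooth. All quantities in (B1) and (B2) are continuous in $T$, and they can never reach their bounds. Hence (B1) and (B2) hold for all $T$.

Since $H^m\subset C^N$, Lemma 4 proves (ii). Lemmas 2, 3 and 5, with interpolation, give
$$\|q-p\|_m+\|u\|_m\le C\langle t\rangle^{-P/4},\qquad\|f\|_m\le C_*\gamma^{-1}\langle t\rangle^{-P/4}.$$
Enlarge $\gamma_0$ so that $C_*/\gamma\le1$. Finally, $\|\dot G\|_m\le C\langle t\rangle(\|\psi\|_{m+2}+\|R\|_{m+2})$, so (6) gives
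$$\int_t^\infty\|\dot G\|_m\le C\langle t\rangle^{3/2-P/4}.$$
Thus $G$ converges in $H^m$ at this rate. The limit has Jacobian at least $1/M$ and law $p$. Since $P/4\ge N+4$, this proves (i). $\square$

## C Proofs for the Sobolev Map

We use the following facts about the torus [20]. For $q,p\in\mathcal P$, the optimal map is unique and smooth. Its displacement is the gradient of a periodic function, and $\int|T^{\rm OT}-\mathrm{id}|^2dq=W_2^2(q,p)$.

### C.1 Proof of Theorem 2

Rescaling (2) shows that $S[q,p_\kappa]=X_\kappa$, where $X_\sigma$ is now the flow of $\nabla w_\sigma$ and $A_{q+\sigma\rho}w_\sigma=\rho$. Put $Q_\sigma=\partial_\sigma w_\sigma+\frac12|\nabla w_\sigma|^2$. Then $\partial_\sigma^2X_\sigma=\nabla Q_\sigma\circ X_\sigma$. Hence, with $\phi=\kappa w_0+\frac{\kappa^2}2Q_0$,
$$S=\mathrm{id}+\nabla\phi+\tfrac{\kappa^3}6\big(\nabla\partial_\sigma Q|_{\sigma=0}+\nabla^2Q_0\nabla w_0\big)+O(\kappa^4).\tag{19}$$

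**Upper bound.** On $\mathbb R^d$ define
$$\phi^c(x')=\min_x\big(\tfrac12|x-x'|^2+\phi(x)\big),\qquad H(x,x')=\tfrac12|x-x'|^2+\phi(x)-\phi^c(x').$$
For small $\kappa$, the minimized function has Hessian between $\frac12I$ and $2I$. So $H(x,x')\asymp|x'-x-\nabla\phi(x)|^2$. The function $\phi^c$ is periodic, and both maps push $q$ to $p_\kappa$. Optimality therefore gives
$$\int H(x,T^{\rm OT}x)\,dq\le\int H(x,Sx)\,dq=O(\kappa^6).$$
Both maps are thus within $O(|\kappa|^3)$ of $\mathrm{id}+\nabla\phi$ in $L^2(q)$.

**Lower bound.** In the example, $w_0=\cos x_1\cos x_2$. Differentiating the equation for $w_\sigma$ gives $\partial_\sigma w|_{\sigma=0}=-w_0^2$ up to a constant. Hence, up to a constant,
$$Q_0=-\tfrac14(\cos2x_1+\cos2x_2)-\tfrac12\cos2x_1\cos2x_2.$$
Let $Y=\nabla^2Q_0\nabla w_0$. Since $\partial_{11}w_0=\partial_{22}w_0$,
$$\partial_1Y_2-\partial_2Y_1=(\partial_{22}Q_0-\partial_{11}Q_0)\,\partial_{12}w_0=(\cos2x_2-\cos2x_1)\sin x_1\sin x_2\not\equiv0.$$
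So $Y$ has positive $L^2$ distance from the space of gradients. By (19), the distance of $S-\mathrm{id}$ from that space is at least $c|\kappa|^3$. The displacement $T^{\rm OT}-\mathrm{id}$ lies in that space. $\square$

### C.2 Proof of Theorem 3

We first approximate $\pi$ by a monotone rearrangement along a curve that fills the torus. We then force Sobolev descent to follow that curve by cutting thin walls out of both densities. Rescale the torus to side one, let $U=(0,1)^d$, and write $x=(x_1,x')$.

**Step 1: a one-dimensional model.** Partition $U$ into small cubes $D_i$ and fix a large integer $n$. We construct measure-preserving Borel maps $c_1,\dots,c_n:(0,1)\to U$.

For such a map $c_l$, both $q\circ c_l$ and $p\circ c_l$ are probability densities on $(0,1)$. Let $\alpha_l$ and $\beta_l$ be their quantile functions. Then $c_l\circ\alpha_l$ has law $q$ and $c_l\circ\beta_l$ has law $p$.

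Choose $c_1$ arbitrarily. Given $c_l$, split each set $(c_l\circ\alpha_l)^{-1}(D_i)$ into pieces of measure $\pi(D_i\times D_j)$. Choose a Borel map $b:(0,1)\to U$ with law $p$ that sends the piece $(i,j)$ into $D_j$. Put
$$\beta(t)=\int_0^t\frac{dt'}{p(b(t'))},\qquad c_{l+1}=b\circ\beta^{-1}.$$
The function $\beta$ is an increasing bi-Lipschitz bijection of $(0,1)$. A change of variables shows that $c_{l+1}$ preserves measure and that $\beta_{l+1}=\beta$. So the law of $(c_l\circ\alpha_l,\,c_{l+1}\circ\beta_{l+1})$ gives every $D_i\times D_j$ the same mass as $\pi$.

Let $c:(0,1)\to U$ run through $c_1,\dots,c_n$ on $n$ consecutive blocks of length $1/n$. Let $\tilde q$ be $q\circ c$ with the last block deleted, and let $\tilde p$ be $p\circ c$ with the first block deleted, both renormalized. These changes have $L^1$ size $2/n$. The monotone coupling of $\tilde q$ and $\tilde p$ sends block $l$ to block $l+1$. Its image under $c\times c$ therefore agrees with $\pi$ on every $D_i\times D_j$, and so is close to $\pi$.

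**Step 2: smoothing.** Approximate $\tilde q,\tilde p$ in $L^1$ by smooth probability densities $q^1,p^1$ with compact support in $(0,1)$. Choose both to be positive on an open interval containing the support of $q^1-p^1$. Let $\mathsf m$ be the monotone map from $q^1$ to $p^1$.

Monotone couplings depend continuously on their marginals. Since the marginals converge in $L^1$, Lusin's theorem allows us to compose with $c$. Hence the image of $q^1$ under $(c,c\circ\mathsf m)$ is still close to $\pi$.

For $d\ge2$, every measure-preserving Borel map of the cube to itself is an $L^2$ limit of smooth volume-preserving diffeomorphisms of the cube [18]. Let $\Phi$ be such a diffeomorphism close to $x\mapsto c(x_1)$. Regard $q^1,p^1$ as densities on $U$. Since $q$ and $p$ are Lipschitz, $\Phi_\#q^1$ and $\Phi_\#p^1$ are $L^1$-close to $q$ and $p$. Since $q^1$ and $p^1$ are bounded, the image $\pi^1$ of $q^1(x_1)\,dx$ under
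$$x\mapsto\big(\Phi(x),\Phi(\mathsf m(x_1),x')\big)$$
is close to $\pi$.

**Step 3: walls.** Fix $\delta>0$. Take a smooth, compactly supported cutoff $\chi(x')$ that equals one on a cube of measure greater than $1-\delta$. For $\sigma\in[0,1]$, let $\mathcal V_\sigma$ be the push-forward by $\Phi$ of the vector field
$$\chi(x')\,\frac{\int_0^{x_1}(q^1-p^1)}{(1-\sigma)q^1(x_1)+\sigma p^1(x_1)}\;\mathbf e_1,$$
extended by zero where the numerator vanishes. It is smooth and compactly supported in $U$. Let $Y_\sigma$ be its flow. In the coordinates given by $\Phi$, on $\{\chi=1\}$, the map $Y_1$ acts as $\mathsf m$ on $x_1$, $q^1$-almost everywhere, and fixes $x'$.

For $\varrho>0$, take a smooth probability density $\theta(x')$ with $\|\theta-1\|_{L^1}\le3\delta$. Choose it supported in finitely many disjoint closed cubes of side at most $\varrho$ inside $\{\chi=1\}$. Put
$$q'=\Phi_\#(q^1\otimes\theta),\qquad p'=\Phi_\#(p^1\otimes\theta),\qquad m'_\sigma=(1-\sigma)q'+\sigma p'.$$
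Then $p'-q'=-\operatorname{div}(m'_\sigma\mathcal V_\sigma)$. The coupling $(\mathrm{id},Y_1)_\#q'$ is within $3\delta$ of $\pi^1$ in total variation.

The support of $m'_\sigma$ lies in a union of disjoint thin tubes, and on a thin tube every smooth field is nearly a gradient. To see this, let $\sum_i\omega_i\,dx_i$ be the pullback by $\Phi$ of the form $\mathcal V_\sigma\cdot dx$. On the tube over the cube with center $\bar x'$, set
$$f=\int_0^{x_1}\omega_1(t,\bar x')\,dt+\sum_{i\ge2}\omega_i(x_1,\bar x')\,(x_i-\bar x_i).$$
Then $\partial_if=\omega_i+O(\varrho)$ on that tube, for all $i$. Gluing these functions with cutoffs gives $f_\sigma\in C^\infty(\mathbb T^d)$, smooth in $\sigma$, such that
$$|\nabla f_\sigma-\mathcal V_\sigma|\le C\varrho\quad\text{on the support of }m'_\sigma.$$
Here $C$ does not depend on $\varrho$ or $\theta$.

Finally, let $q''=(1-\kappa)q'+\kappa$ and $p''=(1-\kappa)p'+\kappa$, which lie in $\mathcal P$. Let $m_\sigma,w_\sigma,X_\sigma$ be given by (2) for this pair, so that $m_\sigma=(1-\kappa)m'_\sigma+\kappa$. Testing the equation for $w_\sigma$ against $w_\sigma-f_\sigma$ gives
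$$\int|\nabla(w_\sigma-f_\sigma)|^2m_\sigma=\int\nabla(w_\sigma-f_\sigma)\cdot\big((1-\kappa)m'_\sigma(\mathcal V_\sigma-\nabla f_\sigma)-\kappa\nabla f_\sigma\big).$$
By Cauchy–Schwarz and the triangle inequality,
$$\|\nabla w_\sigma-\mathcal V_\sigma\|_{L^2(m_\sigma)}\le C\varrho+C_\theta\sqrt\kappa.$$
The map $X_\sigma$ pushes $q''$ to $m_\sigma$, and the Lipschitz constant of $\mathcal V_\sigma$ does not depend on $\varrho,\theta,\kappa$. Grönwall's lemma yields
$$\|S[q'',p'']-Y_1\|_{L^2(q'')}\le C\varrho+C_\theta\sqrt\kappa.$$
Choose $\varrho$ small, and then $\kappa$ small. Every approximation above can be made arbitrarily accurate, in the order in which it was made. This proves the theorem. $\square$

## D Remaining Proofs

**Proof of Corollary 1.** (a) By Theorem 2 and uniqueness of the optimal map, $\|S-\mathrm{id}\|_0>\|T^{\rm OT}-\mathrm{id}\|_0$. As $\varepsilon\to0$, $G_\infty\to S$ uniformly, so $G_\infty\ne T^{\rm OT}$ for small $\varepsilon$. Fatou's lemma on the Fourier side gives $\liminf\|G_\infty-\mathrm{id}\|_{\mathcal G}\ge\|S-\mathrm{id}\|_0$. Since $T^{\rm OT}$ is smooth, $\|T^{\rm OT}-\mathrm{id}\|_{\mathcal G}\to\|T^{\rm OT}-\mathrm{id}\|_0$. So $T^{\rm OT}$ has strictly smaller norm than $G_\infty$ for small $\varepsilon$.

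(b) Apply Theorem 1 with target $p^{(j)}$ and $G_0=S[1,q^{(j)}]$. Take $j$ large and then $\varepsilon$ small. $\square$

**Proof of Proposition 1.** Let $V_n=\Theta[\nabla f_n\circ G_n]$ and $\delta_n=K(p-q_n)$, so that $\|\delta_n\|_{\mathcal H}=\mathrm{MMD}_K(p,q_n)$. Put $H_n^2=\|V_n\|_{\mathcal G}^2+\|\delta_n\|_{\mathcal H}^2$. Let $(G_\theta,f_\theta)$, $\theta\in[0,1]$, be the segment between iterates $n$ and $n+1$. Then
$$\begin{aligned}\langle V_{n+1}-V_n,V_n\rangle_{\mathcal G}&=\eta\int_0^1\!\!\int\big[\nabla\delta_n(G_\theta)\cdot V_n+V_n\cdot\nabla^2f_\theta(G_\theta)V_n\big]\,dz\,d\theta,\\ \langle\delta_{n+1}-\delta_n,\delta_n\rangle_{\mathcal H}&=-\eta\int_0^1\!\!\int\nabla\delta_n(G_\theta)\cdot V_n\,dz\,d\theta.\end{aligned}$$
Adding these identities and using Cauchy–Schwarz gives
$$H_{n+1}\ge\big(1-C\eta(\|f_n\|_{C^2}+\|f_{n+1}\|_{C^2})\big)H_n.$$
If no $H_n$ vanishes, summability implies $\liminf H_n>0$. Since $V_n\to0$, we get $\liminf\|\delta_n\|_{\mathcal H}>0$. $\square$

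**Proof of Corollary 2.** Choose $n$ with $\|G_n-G_\infty\|_\infty\le\delta/2$. The increment in (3) is the mean of a sample gradient $\Xi(G,f;x,z)\in\mathcal G\times\mathcal H$, over $x\sim p$ and uniform $z$.

Since $r\ge s>d/2+1$, the feature maps and their first derivatives are continuous, so $\Xi$ is jointly continuous. By compactness of the torus, it is continuous in $(G,f)$ uniformly in $(x,z)$. At each of the deterministic iterates, the law of large numbers in Hilbert space applies to $\Xi$. The Fourier truncations are orthogonal projections that converge strongly to the identity.

Induction over the $n$ steps shows that $\hat G_n-G_n\to0$ in probability in $\mathcal G$, and hence uniformly. Coupling through the latent variable gives the bound in $W_2$. $\square$
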